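# Nearly linear convergence of two-step inertial Bregman alternating proximal gradient descent with inertia above one

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the monotone two-step inertial Bregman alternating structure-adapted proximal gradient method when its extrapolation parameters add up to more than one. For a desingularizing function $Ct^\theta$, the existing Kurdyka–Łojasiewicz theory gives a linear rate if $\theta\ge1/2$ and the rate $k^{-1/(1-2\theta)}$ otherwise, with or without inertia. We prove that constant parameters with sum slightly above one give the rate $e^{-c\sqrt k}$ at every smooth local minimizer with $\theta\ge1/4$. For smaller $\theta$ they give $k^{-1/(1-4\theta)}$, up to logarithms. The method does not use the optimal value, and the minimizers need not be isolated or have constant Hessian rank. At strict minimizers of corank one, an adaptive rule with a negative second parameter extends the nearly linear range to $\theta\ge1/6$. Lower bounds show that the first gain is impossible with total inertia at most one, and that the second is impossible with bounded one-step inertia.

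**Key words:** Accelerated methods; Nonconvex and nonsmooth optimization; Extrapolation; Bregman distance; Kurdyka–Łojasiewicz exponent; Degenerate minimizer.

## 1 Introduction

We study the nonconvex, nonsmooth and nonseparable problem
$$\min_{z=(x,y)\in\mathbb R^n\times\mathbb R^m}L(z)=f(x)+Q(x,y)+g(y),\tag{1.1}$$
in which $f$ and $g$ are smooth and $Q$ is proper and lower semicontinuous. Matrix factorization and penalized sparse regression have this form.

Attouch et al. [4] analysed proximal alternating minimization for such problems by means of the Kurdyka–Łojasiewicz (KŁ) property. Bolte et al. [6] linearized the coupling term. Nikolova and Tan [16] linearized $f$ and $g$ instead, which gives the alternating structure-adapted proximal gradient (ASAP) method. Yang and Xu [19] added an extrapolation that is kept only if it does not increase the objective. This safeguard also appears in [14], and it is related to function-value restarting [17].

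Guo and Zhao [11] introduced Bregman distances and a second inertial term. After an alternating sweep has produced $z_k$, their method TiBASAP tries the point
$$u_k=z_k+\alpha_k(z_k-z_{k-1})+\beta_k(z_{k-1}-z_{k-2}).\tag{1.2}$$
They prove convergence for nonnegative parameters with $\sup\alpha_k+\sup\beta_k<1$. Their rates are those of Attouch and Bolte [3] for a method without inertia. Their experiments suggest more: two inertial terms beat one, and the choice $\alpha_k=\beta_k=\frac{k-1}{k+2}$, which violates their condition, beats their admissible constants. This raises two questions. What is gained by a total inertia above one? Can two inertial terms do something that one cannot?

Momentum is known to improve local linear rates when $\theta=1/2$ [9], and polynomial rates on flat convex functions [5]. Nearly linear rates at degenerate minimizers have been obtained by other means. The closest result is due to Davis, Drusvyatskiy and Jiang [8]; see also [7]. Developing the ravine idea of Gelfand and Tsetlin [10], they alternate short gradient steps with long Polyak steps. They reach accuracy $\epsilon$ in $O(\log^2(1/\epsilon))$ steps under fourth-order growth. The Polyak step needs information on the optimal value, and for nonisolated minimizers they assume constant Hessian rank. For low-rank models, specific preconditioners restore linear convergence [20].

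In this paper we answer both questions. The table lists the rates for $L(z_k)-L^*$ at a local minimizer near which the data are smooth.

| Parameters | Linear or $e^{-c\sqrt k}$ if | Otherwise, up to logarithms |
|---|---|---|
| $\alpha+\beta<1$, see [11] | $\theta\ge1/2$ | $k^{-1/(1-2\theta)}$ |
| $\alpha+\beta$ slightly above 1 (Theorem 3.2) | $\theta\ge1/4$ | $k^{-1/(1-4\theta)}$ |
| The same, Hessian of corank one | $\theta\ge1/4$ | $k^{-3/(1-4\theta)}$ |
| Adaptive, $\beta_k\le0$, corank one (Theorem 3.3) | $\theta\ge1/6$ | $k^{-5/(1-6\theta)}$ |

Thus a monotone method with fixed step sizes and bounded inertia attains the complexity of [8] from the KŁ exponent alone. For comparison, the KŁ analysis of cubic regularized Newton steps gives linear convergence down to $\theta=1/3$ [21]. At strict minimizers we use the test of [11] unchanged. At other limit points we add a sufficient decrease term to it. Theorem 4.1 shows that the polynomial exponents in the first and third rows are optimal, and that no bounded one-step rule attains the last row.

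The mechanism is as follows. Inertia slightly above one is stable in the directions where the Hessian is positive, and unstable in its kernel. After a rejected trial, the first components die out, while the second grow geometrically along a descent direction. The method therefore performs a line search along the ravine in logarithmically many iterations, and the safeguard ends the search. Expanding a step after each success is an old device [18]; here it arises from the inertia.

Section 2 collects the tools. Section 3 states the algorithm and proves its convergence and rates. Section 4 gives examples and lower bounds.

## 2 Preliminaries

Norms are Euclidean unless stated otherwise. We write $\partial$ for the limiting subdifferential. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

### 2.1 The Kurdyka–Łojasiewicz property

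**Definition 2.1.** The function $L$ has the KŁ property at $z^*$ if
$$\varphi'(L(z)-L(z^*))\operatorname{dist}(0,\partial L(z))\ge1\tag{2.1}$$
for all $z$ near $z^*$ with $L(z)-L(z^*)$ positive and small. Here $\varphi$ is continuous and concave, $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ away from zero. If $\varphi(t)=Ct^\theta$ with $\theta\in(0,1]$, we say that $L$ has *exponent* $\theta$ at $z^*$.

This is the convention of [11]; many authors call $1-\theta$ the exponent. Exponent $\theta$ implies every smaller exponent.

**Lemma 2.1** ([6]). If $L$ is constant on a compact set and has the KŁ property at each of its points, then (2.1) holds with a single $\varphi$ near that set.

**Lemma 2.2.** Let $\epsilon_1\ge\dots\ge\epsilon_l$ lie in $(0,1/2]$, with $l\ge2$, and let $\kappa\ge0$. Suppose that
$$\epsilon_{k+N}\le\epsilon_k-c\,\epsilon_k^{1+\kappa}\quad\text{whenever }N\ge C\log(1/\epsilon_k)\text{ and }k+N\le l.\tag{2.2}$$
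Then $\epsilon_l\le e^{-c'\sqrt l}$ if $\kappa=0$, and $\epsilon_l\le C'(\log l/l)^{1/\kappa}$ if $\kappa>0$.

*Proof.* At most $O(j2^{j\kappa})$ terms lie in $(2^{-j-1},2^{-j}]$. Summing over $j$ gives $l=O(\log^2(1/\epsilon_l))$ in the first case and $l=O(\epsilon_l^{-\kappa}\log(1/\epsilon_l))$ in the second. ∎

### 2.2 Bregman distance

For a differentiable convex function $\phi$, put $D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle$. If $\phi$ is $\theta_0$-strongly convex, then $D_\phi(x,x')\ge\frac{\theta_0}2\|x-x'\|^2$.

### 2.3 The Morse lemma with parameters

**Lemma 2.3** ([12, Lemma C.6.1]). Let $F(a,e)$ be $C^\infty$ near the origin, with $\nabla_eF(0,0)=0$ and $\nabla^2_{ee}F(0,0)\succ0$. There is a $C^\infty$ change of coordinates $(a,e)\mapsto(a,b)$, fixing the origin, in which $F=h(a)+\frac12\|b\|^2$.

The use of this lemma to describe a ravine is taken from [8].

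## 3 Algorithm and convergence analysis

We use the hypotheses of [11], except that boundedness of the iterates will replace coercivity.

**Assumption 3.1.**

(i) $L$ is bounded below, and $\nabla f,\nabla g$ are Lipschitz with constants $L_{\nabla f},L_{\nabla g}$.

(ii) For $i=1,2$, the function $\phi_i$ is $\theta_i$-strongly convex with Lipschitz gradient, and $\rho:=\frac12\min\{\theta_1-L_{\nabla f},\theta_2-L_{\nabla g}\}>0$.

(iii) $Q$ is continuous on its domain, the domain is closed, and $\partial_xQ\times\partial_yQ\subset\partial Q$.

(iv) $Q(x,y)=Q_0(x,y)+Q_1(x)$, where $Q_0$ is $C^1$ in $x$, and $\nabla_xQ_0$ is Lipschitz in $y$ uniformly on bounded subsets of $\operatorname{dom}Q$.

### 3.1 The proposed algorithm

**Algorithm 1.** Choose $z_0\in\operatorname{dom}L$ and $\sigma\in[0,\rho]$. Set $\omega_0=z_{-1}=z_0$ and $\chi_0=0$. For $k=1,2,\dots$:

1. With $\omega_{k-1}=(\hat x_{k-1},\hat y_{k-1})$, perform the sweep
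$$\begin{aligned}x_k&\in\arg\min_x\{Q(x,\hat y_{k-1})+\langle\nabla f(\hat x_{k-1}),x\rangle+D_{\phi_1}(x,\hat x_{k-1})\},\\ y_k&\in\arg\min_y\{Q(x_k,y)+\langle\nabla g(\hat y_{k-1}),y\rangle+D_{\phi_2}(y,\hat y_{k-1})\}.\end{aligned}$$
Put $z_k=(x_k,y_k)$, $d_k=\|z_k-\omega_{k-1}\|$ and $\tau_k=\min_{1\le j\le k}d_j$. Stop if $d_k=0$.

2. Form the trial point $u_k$ by (1.2).

3. If $L(u_k)\le L(z_k)-\sigma\tau_k\|u_k-z_k\|$, *accept* it: $\omega_k=u_k$ and $\chi_k=1$. Otherwise *reject* it: $\omega_k=z_k$ and $\chi_k=0$.

We consider two rules for the parameters. The first uses constants, and drops the second inertial term immediately after a rejection:
$$\alpha_k=\alpha,\qquad\beta_k=\beta\chi_{k-1}.\tag{R1}$$

The second is adaptive. Let $\delta_k=z_k-z_{k-1}$ and $\kappa_k=\langle\delta_{k-1},\delta_k\rangle/\|\delta_k\|^2$, and set
$$(\alpha_k,\beta_k)=\begin{cases}\Big(2+\dfrac6{1+\kappa_k},\ -\dfrac6{\kappa_k(1+\kappa_k)}\Big)&\text{if }\|\delta_{k-1}\|\le\|\delta_k\|\text{ and }\kappa_k\ge\frac14,\\[2mm](2,0)&\text{otherwise.}\end{cases}\tag{R2}$$
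We call the step *curved* in the first case and *straight* in the second.

**Remark 3.1.** For $\sigma=0$, Algorithm 1 is TiBASAP without the restriction on its parameters. A curved step follows the parabola through the last three iterates, like a predictor in numerical continuation [2]. Negative inertial parameters were already allowed in [15].

### 3.2 Convergence analysis

The next two estimates come from [11, Lemmas 3.1 and 3.2]. They concern one sweep and do not involve $\alpha_k$ or $\beta_k$.

**Lemma 3.1.** We have $L(z_k)\le L(\omega_{k-1})-\rho d_k^2$. If $\{z_k\}$ is bounded, then $\operatorname{dist}(0,\partial L(z_k))\le\varrho d_k$ for some $\varrho>0$.

*Proof.* Compare the solution of each subproblem with its starting point, and apply the descent lemma to $f$ and $g$. This gives the first inequality. Hence $d_k\to0$, and $\{\omega_k\}$ is bounded if $\{z_k\}$ is. By the optimality conditions, $\partial L(z_k)$ contains the vector with components
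$$\nabla(f-\phi_1)(x_k)-\nabla(f-\phi_1)(\hat x_{k-1})+\nabla_xQ_0(z_k)-\nabla_xQ_0(x_k,\hat y_{k-1})$$
and $\nabla(g-\phi_2)(y_k)-\nabla(g-\phi_2)(\hat y_{k-1})$. Both are $O(d_k)$. ∎

If the algorithm stops, it has found a critical point. We exclude this case from now on. Then $L(z_k)$ decreases strictly to a limit $L^*$, and $\epsilon_k=L(z_k)-L^*$ satisfies
$$\epsilon_k-\epsilon_{k+1}\ge\sigma\tau_k\|\omega_k-z_k\|+\rho d_{k+1}^2.\tag{3.1}$$
The term with $\sigma$ plays the role of the descent condition of Absil, Mahony and Andrews [1].

**Theorem 3.1.** Let Assumption 3.1 hold, let $L$ be a KŁ function, and let $\sigma>0$. For arbitrary real $\alpha_k,\beta_k$, a bounded sequence $\{z_k\}$ has finite length and converges to a critical point.

*Proof.* The function $L$ equals $L^*$ on the compact set of cluster points. By Lemmas 2.1 and 3.1, $\varrho\varphi'(\epsilon_k)d_k\ge1$ for $k\ge k_0$. For large $k$ we have $\tau_k=d_j$ with $k_0\le j\le k$, and $\varphi'(\epsilon_k)\ge\varphi'(\epsilon_j)$. Hence also $\varrho\varphi'(\epsilon_k)\tau_k\ge1$. Concavity and (3.1) give
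$$\varrho\big(\varphi(\epsilon_k)-\varphi(\epsilon_{k+1})\big)\ge\sigma\|\omega_k-z_k\|+\rho\,d_{k+1}^2/d_k.\tag{3.2}$$
Since $d_{k+1}^2/d_k\ge2d_{k+1}-d_k$, summation yields
$$\sum_{j\ge k}\big(\sigma\|\omega_j-z_j\|+\rho d_{j+1}\big)\le\varrho\varphi(\epsilon_k)+\rho d_k.\tag{3.3}$$
This bounds the length. The limit is critical by Lemma 3.1. ∎

The rates depend on the structure of $L$ at the limit.

**Assumption 3.2.**

(i) $z_k\to z^*=(x^*,y^*)$, and $L$ has exponent $\theta$ at $z^*$.

(ii) $f,g,Q,\phi_1,\phi_2$ are $C^\infty$ near the limit, and $H=\nabla^2L(z^*)\succeq0$.

(iii) Either $\sigma>0$, or $z^*$ is a strict local minimizer.

Remark 3.2 extends the results to separable nonsmooth terms.

**Lemma 3.2.** If $\theta\le1/2$, then $\|z_k-z^*\|\le C\epsilon_k^\theta$ for large $k$. At a strict local minimizer, $\|z-z^*\|\le C(L(z)-L^*)^\theta$ for all nearby $z$.

*Proof.* Let $\sigma>0$ and take $\varphi(t)=Ct^\theta$. By (3.2) at $k$ and (3.3) at $k+1$, we get $\|z_k-z^*\|\le C(\epsilon_k^\theta+d_{k+1})$. Moreover $\rho d_{k+1}^2\le\epsilon_k$.

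At a strict local minimizer, $\psi=\varphi(L-L^*)$ satisfies $\|\nabla\psi\|\ge1$ on a punctured closed ball. For $z$ close to $z^*$, minimize $\psi+\frac12\|\cdot-z\|$ over the ball. A minimizer lies within $2\psi(z)$ of $z$, so it is an interior point. It can therefore only be $z^*$. ∎

We next describe the sweep near $z^*$. Write $H$ in blocks $H_{ij}$, and put
$$A_1=\nabla^2(\phi_1-f)(x^*),\quad A_2=\nabla^2(\phi_2-g)(y^*),\quad M=\begin{pmatrix}A_1+H_{11}&0\\H_{21}&A_2+H_{22}\end{pmatrix}.$$
Let $K=\ker H$. Let $\mu$ be the largest eigenvalue of $I-M^{-1}H$ other than $1$, with $\mu=0$ if there is none. The next lemma shows that $\mu$ is well defined and lies in $[0,1)$.

**Lemma 3.3.** There is a $C^\infty$ chart $\zeta=\Phi(z)=(a,b)$, centred at $z^*$, with the following properties.

(i) The coordinate $a\in K$ is an affine function of $z$, and $D\Phi(z^*)\xi=(\xi,0)$ for $\xi\in K$. Moreover
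$$L=L^*+h(a)+\tfrac12\|b\|^2,\qquad h(0)=0,\quad\nabla h(0)=0,\quad\nabla^2h(0)=0.$$

(ii) For large $k$, the sweep is the map $T(\zeta)=\zeta-P(\zeta)(\nabla h(a),b)$, where $P$ is a smooth invertible matrix function. Its blocks satisfy $P_{12}(0)=0$, and $J=I-P_{22}(0)$ is diagonalizable with eigenvalues in $(0,\mu]$.

(iii) For $w\in K$, put $G=P_{11}(0)w$ and $\bar b=-P_{22}(0)^{-1}P_{21}(0)w$. Then $\|G\|\asymp\|w\|$ and $\langle w,G\rangle\ge2\rho\|G\|^2$. For $\|\zeta\|\le\eta$,
$$T(\zeta)=\big(a-G,\ \bar b+J(b-\bar b)\big)+O\big(\|\nabla h(a)-w\|+\eta\|w\|+\eta\|b-\bar b\|\big).\tag{3.4}$$

*Proof.* We have $A_i\succeq2\rho I$ and
$$M+M^\top=H+\operatorname{diag}(H_{11},H_{22})+2\operatorname{diag}(A_1,A_2).$$
Thus $\langle M\xi,\xi\rangle\ge2\rho\|\xi\|^2$.

The optimality conditions of a sweep from $\omega$ to $z$ form a smooth system $F(\omega,z)=0$. It satisfies $F(\omega,\omega)=\nabla L(\omega)$ and $\partial_zF(z^*,z^*)=M$. By the implicit function theorem, it has a unique smooth local solution. Integrating $\partial_zF$ along $[\omega,z]$ gives $z=\omega-M(\omega)^{-1}\nabla L(\omega)$, where $M(\cdot)$ is smooth and $M(z^*)=M$.

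Let $E=M^{-1}K^\perp$. A vector $\xi\in K\cap E$ has $\langle M\xi,\xi\rangle=0$, so $\mathbb R^{n+m}=K\oplus E$. The derivative $I-M^{-1}H$ of the sweep preserves $E$, and its fixed space is exactly $K$. It factors as $J_2J_1$, where
$$J_i=I-\Pi_i^\top(A_i+H_{ii})^{-1}\Pi_iH$$
and $\Pi_i$ extracts block $i$.

The matrix $HJ_i$ is symmetric. The nonzero eigenvalues of $I-J_i$ are eigenvalues of $(A_i+H_{ii})^{-1}H_{ii}$, so they lie in $(0,1)$. Equip $\mathbb R^{n+m}/K$ with the inner product given by $H$. On this space, each $J_i$ is self-adjoint with spectrum in $(0,1]$, and $J_2J_1$ is similar to $J_2^{1/2}J_1J_2^{1/2}$. Hence the restriction of $I-M^{-1}H$ to $E$ is diagonalizable with spectrum in $(0,1)$.

Since $H$ is positive definite on $E$, Lemma 2.3 provides a chart in which $a$ is the $K$-component of $z-z^*$. The Hessian in this chart is $\operatorname{diag}(\nabla^2h(0),I)$, and its kernel is $D\Phi(z^*)K$. Comparing dimensions proves (i).

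In the chart, the sweep has the stated form with $P(0)=D\Phi(z^*)M^{-1}D\Phi(z^*)^\top$. The invariance of $E$ gives $P_{12}(0)=0$, and (ii) follows.

Finally, $P(0)(w,\bar b)=(G,0)$. This gives (3.4), $\|G\|\asymp\|w\|$, and $\langle w,G\rangle=\langle MG,G\rangle$. ∎

We write $\zeta_k=(a_k,b_k)$, $\hat\zeta_k=(\hat a_k,\hat b_k)$ and $\tilde\zeta_k=(\tilde a_k,\tilde b_k)$ for the images of $z_k$, $\omega_k$ and $u_k$. We also write $v_k=\zeta_k-\zeta_{k-1}=(v_k^a,v_k^b)$. By Lemmas 3.1 and 3.3,
$$\epsilon_k-\epsilon_{k+1}\ge c\big(\|\nabla h(\hat a_k)\|^2+\|\hat b_k\|^2+\|b_{k+1}\|^2\big).\tag{3.5}$$

In each proof below, $\eta>0$ is a small number that is fixed last. Until then, the constants in $O(\cdot)$, $c$ and $C$ do not depend on it. Indices are taken so large that all points involved lie in a sufficiently small neighbourhood of $z^*$, depending on $\eta$. In particular, their coordinates have norm at most $\eta$.

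### 3.3 Convergence rate with constant parameters

In this subsection we use (R1) with
$$0\le\beta\le1,\qquad 1<s:=\alpha+\beta<\mu^{-1/5}.\tag{3.6}$$
In particular, $\alpha>0$. For any sequence, a minus superscript denotes the remembered previous term, as in $v_k^-=\chi_{k-1}v_{k-1}$. If $\beta=0$, the terms $v_k^-$ are omitted throughout. Taylor's formula gives
$$\tilde\zeta_k=\zeta_k+\alpha v_k+\beta v_k^-+O(\|v_k\|^2+\|v_k^-\|^2).\tag{3.7}$$

We first show that the directions transverse to $K$ are stable, whichever trials are accepted.

**Lemma 3.4.** For $\chi\in\{0,1\}$, consider the linear map
$$(e,v,v^-)\mapsto(e^+,e^+-e,\chi v),\qquad e^+=J\big(e+\chi(\alpha v+\beta v^-)\big).$$
In a common norm $\|\cdot\|_*$, both maps have operator norm at most $\lambda_0=(s^2\mu)^{1/4}<s^{-3/4}$.

*Proof.* By diagonalization, we may suppose that $J\in(0,\mu]$ is a scalar. Put $\vartheta=1/J-1$ and $\xi=\chi(\alpha v+\beta v^-)$. Then
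$$(e^+-e)^2+\vartheta(e^+)^2=J(\xi^2+\vartheta e^2),\qquad\xi^2\le s\alpha v^2+s\beta(v^-)^2.$$
Define $\|(e,v,v^-)\|_*^2=\vartheta e^2+v^2+\lambda_0^2\frac\beta s(v^-)^2$. Since $\mu s=\lambda_0^4/s$, the squared norm of the image is at most
$$\mu\vartheta e^2+\Big(\lambda_0^4\frac\alpha s+\lambda_0^2\frac\beta s\Big)v^2+\lambda_0^4\frac\beta s(v^-)^2\le\lambda_0^2\|(e,v,v^-)\|_*^2.\qquad∎$$

Next we show that rejections cannot be far apart.

**Lemma 3.5.** There are $C>0$ and $\lambda\in(0,1)$ with the following property. If $k-N$ is large and the trials $k-N-1,\dots,k+N$ are all accepted, then $\|\nabla L(z_k)\|\le C\lambda^N$.

*Proof.* Apply Lemma 3.3(iii) with $w=\nabla h(a_k)$. Put $\gamma=\|w\|$, $\bar v=G/(s-1)$ and
$$X_j=\big(v_j^a-\bar v,\ v_{j-1}^a-\bar v,\ b_j-\bar b,\ v_j^b,\ v_{j-1}^b\big),\qquad|j-k|\le N.$$
We have $\|\nabla^2h\|\le C\eta$ at the points involved. Hence (3.4) and (3.7) give
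$$X_{j+1}=\mathcal AX_j+R_j,\qquad\|R_j\|\le C\eta\sum_{i=\min(j,k)}^{\max(j,k)}(\|X_i\|+\gamma).$$

The matrix $\mathcal A$ has two diagonal blocks. One is stable by Lemma 3.4. The other has characteristic polynomial $t^2-\alpha t-\beta$, with one root in $(-1,0]$ and one in $(1,\infty)$. Solve the stable components forward from $k-N$ and the unstable ones backward from $k+N$. For some $\lambda\in(0,1)$, this gives
$$\|X_j\|\le C\lambda^{2(N-|j-k|)}+C\sum_{i=k-N}^{k+N-1}\lambda^{2|j-i|}\|R_i\|.$$
Let $W=\max_j\lambda^{|j-k|}\|X_j\|$. Then $\|R_i\|\le C\eta(W+\gamma)\lambda^{-|i-k|}$, and so $W\le C\lambda^N+C\eta(W+\gamma)$. For small $\eta$ we obtain
$$\|X_k\|\le W\le C(\lambda^N+\eta\gamma).$$

If $\lambda^N<\eta\gamma$, it follows that
$$L(z_k)-L(z_{k-1})=\frac{\langle w,G\rangle}{s-1}+O(\eta\gamma^2)>0,$$
which contradicts monotonicity. Therefore $\gamma\le\lambda^N/\eta$. Since $\|b_k\|\le C\gamma+W$, the lemma follows. ∎

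The main estimate says that the iterations after a rejection achieve the decrease of a line search on $h$.

**Lemma 3.6.** There is $\eta>0$ with the following property. Let $t$ be a large index whose trial is rejected. Let $w=\nabla h(a_t)$ and $\gamma=\|w\|>0$. Suppose that $\ell>0$ satisfies
$$\ell^3\le\eta\gamma,\qquad\|\nabla h(a)-w\|\le\eta\gamma\quad\text{for }\|a-a_t\|\le\ell.\tag{3.8}$$
Then $\epsilon_{t+N}\le\epsilon_t-\eta^2\gamma\ell$ for $N=\lceil3\log_s(1/\gamma)\rceil$.

*Proof.* Suppose that the decrease is smaller. Since $\omega_t=z_t$, inequality (3.5) gives
$$\gamma,\ \|\hat b_k\|,\ \|b_{k+1}\|\le C\eta\sqrt{\gamma\ell}\le C\eta^2\ell\qquad(t\le k<t+N).\tag{3.9}$$
The last inequality follows from the bound on $\gamma$. Let $G$ and $\bar b$ correspond to $w$.

*Step 1: the motion along $K$ is nearly parallel to $-G$.* Put
$$B=P_{12}(\zeta_t)P_{22}(\zeta_t)^{-1}=O(\eta),\qquad p_k=v_k^a-Bv_k^b.$$
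Define scalars by
$$\pi_{t+1}=1,\qquad\pi_{k+1}=\chi_k(\alpha\pi_k+\beta\pi_k^-)+1,\qquad S_k=\gamma\sum_{t<j\le k}\pi_j,$$
where $\pi_{t+1}^-=0$. By induction, $\pi_k$ does not decrease between rejections. Thus $\pi_k^-\le\pi_k$ and $\pi_{k+1}\le s\pi_k+1$.

We claim that, for a constant $C_1$,
$$\|p_k+\pi_kG\|\le C_1(\eta+S_{k-1})\pi_k\gamma\quad\text{if }t<k\le t+N\text{ and }S_{k-1}\le\eta\ell.\tag{3.10}$$
We take $2C_1\eta\le1$. Then (3.10) implies $\|p_k\|\le C\pi_k\gamma$ with $C$ independent of $C_1$.

Assume (3.10) up to $k$, and assume $S_k\le\eta\ell$. We have
$$a_k-a_t=\sum_{t<j\le k}p_j+B(b_k-b_t).$$
Together with (3.9), this places $\zeta_k$ and $\tilde\zeta_k$ within $C\eta\ell\le\ell$ of $\zeta_t$. The matrix $P_{12}-BP_{22}$ vanishes at $\zeta_t$. Hence the next sweep changes $a-Bb$ by
$$-G+O(\eta\gamma)+O(\ell\,\eta\sqrt{\gamma\ell})=-G+O(\eta\gamma).$$
The same calculation at $\omega_t=z_t$ proves the initial case $k=t+1$ of (3.10).

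The remainder in (3.7) is $O(\pi_k^2\gamma^2+\eta\gamma)$. Consequently,
$$\|p_{k+1}+\pi_{k+1}G\|\le C_1(\eta+S_{k-1})(\pi_{k+1}-1)\gamma+C\chi_k\pi_k^2\gamma^2+C\eta\gamma.$$
Since $\chi_k\pi_k\le\pi_{k+1}$, this proves (3.10) at $k+1$ if $C_1\ge C$.

Suppose that $k\le t+N$ is the first index with $S_k>\eta\ell$. By (3.9), $k\ge t+2$, so $S_k\le(s+2)\eta\ell$. Then $a_k-a_t=-(S_k/\gamma)G+O(\eta^2\ell)$. By (3.8) and (3.9),
$$\epsilon_k-\epsilon_t\le-(S_k/\gamma)\langle w,G\rangle+C\eta^2\gamma\ell\le-(c\eta-C\eta^2)\gamma\ell.$$
This contradicts our supposition. Hence
$$S_{t+N}\le\eta\ell,\qquad p_k=-\pi_kG+O(\eta\pi_k\gamma)\quad(t<k\le t+N).\tag{3.11}$$

*Step 2: the transverse motion dies out.* Let $Y_k=\|(b_k-\bar b,v_k^b,(v_k^b)^-)\|_*$. We have $\|v_k\|+\|v_k^-\|\le C(\pi_k\gamma+Y_k)$. Take $\eta$ so small that $\lambda_0+C\eta\le s^{-3/4}$. Then (3.4), (3.7) and Lemma 3.4 give
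$$Y_{k+1}\le s^{-3/4}Y_k+C\eta\gamma+C\pi_k^2\gamma^2.\tag{3.12}$$
Also $Y_{t+1}\le C\sqrt{\gamma\ell}\le C\gamma^{2/3}$.

Put $t_1=t+\lceil0.45\log_s(1/\gamma)\rceil$. For $k\le t_1$ we have $\pi_k\le Cs^{k-t}$, and so $\pi_k^2\gamma^2\le C\gamma^{1.1}$. Since $\frac23+\frac34\cdot0.45>1$ and $\gamma$ is small, (3.12) yields $Y_{t_1}+Y_{t_1+1}\le C\eta\gamma$.

By (3.4), the sweep from $\omega_{t_1}$ has displacement $(-G,0)+O(\eta\gamma)$ in the chart. Lemma 3.3(i) now gives
$$\tau_k\le d_{t_1+1}\le\|G\|+C\eta\gamma\qquad(k>t_1).\tag{3.13}$$

*Step 3: every later trial is accepted.* Let $t_1<k<t+N$, and suppose that the trials strictly between $t_1$ and $k$ were accepted. Then $\pi_j\le\pi_k$ for $t_1<j\le k$. By (3.12),
$$Y_k\le CZ,\qquad Z:=\eta\gamma+\pi_k^2\gamma^2\le2\eta\pi_k\gamma.$$
Put $\tilde\pi=\alpha\pi_k+\beta\pi_k^-\ge\alpha\pi_k$. By (3.7) and (3.11),
$$\tilde a_k-a_k=-\tilde\pi G+O(\eta\pi_k\gamma),\qquad\tilde b_k-b_k=O(Z).$$
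In particular, $\|u_k-z_k\|\le\tilde\pi\|G\|+C\eta\pi_k\gamma$. Since $(\pi_k\gamma)^3\le\ell^3\le\eta\gamma$, we also have
$$\|\tilde b_k\|^2-\|b_k\|^2\le C(\gamma+Z)Z\le C\eta\pi_k\gamma^2.$$
Combining these estimates with (3.8), (3.13) and $\langle w,G\rangle\ge2\rho\|G\|^2$, we find
$$L(u_k)-L(z_k)+\sigma\tau_k\|u_k-z_k\|\le-(2\rho-\sigma)\tilde\pi\|G\|^2+C\eta\pi_k\gamma^2<0.$$
So trial $k$ is accepted.

Along consecutive accepted trials, $\pi_{k+1}\ge s\pi_{k-1}$. The choice of $N$ therefore gives $\pi_{t+N}\ge1/\gamma$. This contradicts $S_{t+N}\le\eta\ell<1$. ∎

We can now prove the main result.

**Theorem 3.2.** Let Assumptions 3.1 and 3.2 hold, and use (R1) with (3.6). Put $\nu=4$ if $z^*$ is a local minimizer, and $\nu=3$ otherwise.

(i) If $\theta\ge1/\nu$, then $L(z_k)-L^*$ and $\|z_k-z^*\|$ are $O(e^{-c\sqrt k})$ for some $c>0$.

(ii) If $\theta<1/\nu$, then $L(z_k)-L^*=O\big((\log k/k)^{1/(1-\nu\theta)}\big)$.

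(iii) If $\dim K=1$ and $\theta<1/4$, then $L(z_k)-L^*=O\big((\log k/k)^{3/(1-4\theta)}\big)$.

*Proof.* We may assume $\theta\le1/\nu$. At a local minimizer, $h\ge0$ forces $\nabla^3h(0)=0$. In both cases, therefore,
$$\|\nabla h(a)\|\le C\|a\|^{\nu-1},\qquad\|\nabla^2h(a)\|\le C\|a\|^{\nu-2}.\tag{3.14}$$

Fix a large $k$ and write $\epsilon=\epsilon_k$. We verify (2.2). As long as $\epsilon_j\ge\epsilon/2$, the KŁ inequality gives $\|\nabla L(z_j)\|\ge c\epsilon$. By Lemma 3.5, within $O(\log(1/\epsilon))$ iterations either the error is halved, or a trial $t$ with $\epsilon_t\ge\epsilon/2$ is rejected. Only the second case needs attention.

If $\|b_t\|^2\ge\epsilon/2$, the next sweep decreases $L$ by $c\epsilon$, by (3.5). Otherwise $h(a_t)\ge\epsilon/4$. Apply the KŁ inequality at $\Phi^{-1}(a_t,0)$, and Lemma 3.2 at $z_t$. This gives
$$\gamma=\|\nabla h(a_t)\|\ge c\epsilon^{1-\theta},\qquad r=\|a_t\|\le C\epsilon^\theta.$$

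Take $\ell=\eta'\gamma r^{2-\nu}$ with a small constant $\eta'$. By (3.14), $\ell\le r$, and $\nabla h$ varies by at most $C\eta'\gamma$ within distance $\ell$ of $a_t$. Also $\ell^3/\gamma\le C\eta'^3r^{4-\nu}$. Thus (3.8) holds. By Lemma 3.6, a further $O(\log(1/\epsilon))$ iterations decrease $L$ by at least
$$c\gamma^2r^{2-\nu}\ge c\epsilon^{2-\nu\theta}.$$
This is (2.2) with $\kappa=1-\nu\theta$. Lemmas 2.2 and 3.2 prove (i) and (ii).

For (iii), note that $h(a_t)\ge cr^{1/\theta}$ in the last case. If $h$ vanishes to infinite order at zero, this case cannot occur for large $k$. Otherwise, let $q$ be the order of vanishing. Then $\gamma\asymp r^{q-1}$, $\gamma r\ge c\epsilon$, and $|h''|\le Cr^{q-2}$ on $[-2r,2r]$. So (3.8) holds with $\ell=\eta'\min\{r,\gamma^{1/3}\}$. The decrease is at least $c\epsilon^{4(1-\theta)/3}$, which is (2.2) with $\kappa=(1-4\theta)/3$. ∎

The number $\mu$ need not be known.

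**Corollary 3.1.** For $2^i\le k<2^{i+1}$, determine $j\ge1$ by $2^{i-j}<2^{i+1}-k\le2^{i-j+1}$. At iteration $k$, use (R1) with $\alpha=\beta=(1+2^{-j})/2$. Under Assumptions 3.1 and 3.2, all conclusions of Theorem 3.2 hold.

*Proof.* Fix $j$ for which (3.6) holds. For large $k$, the interval $[k/4,k]$ contains at least $2^{-j-2}k$ consecutive iterations that use this $j$. Lemmas 3.5 and 3.6 involve only the parameters in their own index ranges, so (2.2) holds on this block. Apply Lemma 2.2 to the block and use monotonicity. ∎

**Remark 3.2** (nonsmooth terms). Suppose that $Q(z)=Q_s(z)+\sum_i\psi_i(z^{(i)})$, with $Q_s$ smooth near $z^*$. Suppose that each $\psi_i$ is either smooth near $z^{*(i)}$, or convex near it with
$$-\partial_i(f+Q_s+g)(z^*)\in\operatorname{int}\partial\psi_i(z^{*(i)}).$$
Since $\operatorname{dist}(0,\partial L(z_k))\to0$, the monotonicity of $\partial\psi_i$ forces each coordinate of the second kind to equal its limit for large $k$. The same then holds for $u_k$ and $\omega_k$. From that point on, the algorithm acts on the smooth restriction of $L$ to the remaining coordinates.

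Near $z^*$, the gradient of this restriction has norm $\operatorname{dist}(0,\partial L)$, so it inherits the exponent. All our rate theorems therefore apply, with $H$ the restricted Hessian. Under strict complementarity, this covers $\ell_1$ terms, box constraints, and the capped-$\ell_1$ term of [11] away from its caps.

### 3.4 Convergence rate with adaptive parameters

The condition $\ell^3\le\eta\gamma$ in (3.8) reflects the curvature of the ravine $\{b=0\}$. A straight step of length $\ell$ leaves the ravine by about $\ell^2$. This costs $\ell^4$, against a gain of $\gamma\ell$. A curved step reduces the cost to $\ell^6$.

**Theorem 3.3.** Let Assumptions 3.1 and 3.2 hold with $\sigma=0$, and use (R2). Suppose that $\dim K=1$ and $\mu\le1/100$.

(i) If $\theta\ge1/6$, then $L(z_k)-L^*=O(e^{-c\sqrt k})$ for some $c>0$.

(ii) If $\theta<1/6$, then $L(z_k)-L^*=O\big((\log k/k)^{5/(1-6\theta)}\big)$.

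*Proof.* We may assume $\theta\le1/6$. The limit is a strict local minimizer. By Lemma 3.2, $h(a)=c_0a^q+O(|a|^{q+1})$, where $c_0>0$, $q$ is even, and $4\le q\le1/\theta$.

*Step 1: the trial point.* Write
$$\tilde\zeta_k=\zeta_k+\alpha_kv_k+\beta_kv_{k-1}+R_k,\qquad V_k=\|v_k^b\|+\|v_{k-1}^b\|+\|v_k\|^2.$$
We always have $1+2|\alpha_k|+2|\beta_k|\le53$ and $R_k=O(\|v_k\|^2)$.

At a curved step, put $\delta^\perp=\delta_{k-1}-\kappa_k\delta_k$, so that $u_k-z_k=2\delta_k+\beta_k\delta^\perp$. For $j=k-1,k$ we have $\delta_j=D\Phi(z_k)^{-1}v_j+O(\|v_k\|^2)$. As $\dim K=1$, it follows that
$$\|\delta^\perp\|\,\|\delta_k\|=\|\delta_k\wedge\delta_{k-1}\|\le C\|v_k\|V_k.$$
Up to $O(\|\delta^\perp\|)$, the points $u_k,z_k,z_{k-1},z_{k-2}$ equal $z_k+t\delta_k$ with $t=2,0,-1,-1-\kappa_k$. The coefficients in (R2) extrapolate quadratic polynomials in $t$ exactly. Expand $\Phi$ to second order and recall that $a$ is affine. We obtain
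$$R_k=O(\|v_k\|V_k)\ \text{ at curved steps},\qquad\tilde a_k-a_k=2v_k^a+O(V_k)\ \text{ at all steps}.\tag{3.15}$$

*Step 2: localization.* Fix a large $t$, and put
$$\epsilon=\epsilon_t,\quad r=(\epsilon/c_0)^{1/q},\quad\gamma=r^{q-1},\quad\ell=\eta\min\{r,\gamma^{1/5}\},\quad N=\lceil C_2\log(1/\epsilon)\rceil.$$
Note that $\gamma\le\ell$. We show that $\epsilon_t-\epsilon_{t+N}\ge\gamma\ell$ if $C_2$ is large. This is (2.2) with $\kappa=(1-6\theta)/5$, and it proves the theorem.

Suppose not. By (3.5), for $t<k<t+N$ the vectors $b_k$, $\hat b_k$ and the displacement of the sweep are $O(\sqrt{\gamma\ell})=O(\ell)$. Hence $h(a_k)\in[\epsilon-C\gamma\ell,\epsilon]$. So $a_k$ lies in one of two intervals of length $O(\ell)$, located at $\pm r(1+O(\eta))$.

Let $k\ge t+3$. If $a_{k-1}$ and $a_k$ have opposite signs, then $|\tilde a_k|\ge4r$ by (3.15), and the trial is rejected. If they have the same sign, then $\tilde a_k-a_k=O(\ell)$. In both cases, $a_{k+1}$ has the sign of $a_k$. After reversing the coordinate if necessary, we may assume $a_k<0$ from $t+3$ to the end of the window.

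Let $G<0$ and $\bar b$ correspond to $w=h'(a_{t+3})<0$. Then $|G|\asymp\gamma$, and $h'=w+O(\eta\gamma)$ at all later iterates and trial points in the window.

*Step 3: basic estimates.* Put $p_k=v_k^a$ and $e_k=b_k-\bar b$. Measure $b$-components in a norm for which $\|J\|\le\mu$, and let $Y_k=\max_{0\le j\le3}\|e_{k-j}\|$. By (3.4) and (3.15), for $t+4\le k<t+N$,
$$p_{k+1}=2\chi_kp_k+|G|+O(Y_k+\eta\gamma+\eta\chi_k|p_k|).\tag{3.16}$$
Only $e_k,e_{k-1},e_{k-2}$ enter this error term.

Now let $k\ge t+5$. If $|p_k|$ exceeds a large multiple of $Y_k+\gamma$, then (3.16) at $k-1$ makes $\|\delta_{k-1}-\delta_k/2\|/\|\delta_k\|$ small, so the step is curved. At straight steps, therefore, $R_k=O(\eta(Y_k+\gamma))$. At curved steps, (3.15) gives $R_k=O(\eta Y_k+|p_k|^3)$. Since $|p_k|\le C\eta\gamma^{1/5}$, we have $|p_k|^3\le C\eta\sqrt{\gamma|p_k|}$. Using (3.4) and $\mu\le1/100$, we conclude that
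$$\begin{aligned}\|\tilde b_k-\bar b\|&\le54Y_k+C\eta\big(\gamma+\sqrt{\gamma|p_k|}\big),\\ \|e_{k+1}\|&\le\tfrac35Y_k+C\eta\big(\gamma+\sqrt{\gamma|p_k|}\big).\end{aligned}\tag{3.17}$$
Finally, $L(z_k)\le L(z_{k-1})$ implies
$$-\gamma p_k\le CY_k(\gamma+Y_k).\tag{3.18}$$

*Step 4: geometric growth.* Call $k$ *good* if $p_k\ge|G|/2$ and $Y_k\le c_1\sqrt{\gamma p_k}$. Here $c_1$ is a small constant, chosen before $\eta$. At a good index, (3.15) gives $\tilde a_k-a_k\ge p_k$. Together with (3.17), this yields
$$L(u_k)-L(z_k)\le-c\gamma p_k+C(c_1+\eta)\gamma p_k<0.$$
The trial is accepted. By (3.16), $p_{k+1}\ge\frac32p_k$, and by (3.17), $k+1$ is good too. Since $p_k=O(\ell)$ throughout the window, its first half contains no good index $k\ge t+5$ when $C_2$ is large.

At an index that is not good, the definition and (3.18) give $\sqrt{\gamma|p_k|}\le C(\gamma+Y_k)$. Hence $\|e_{k+1}\|\le\frac23Y_k+C\eta\gamma$. After $O(\log(1/\epsilon))$ such indices, $Y_k$ and $Y_{k+1}$ are both at most $C\eta\gamma$. Then (3.18) gives $p_k\ge-C\eta\gamma$, and (3.16) gives $p_{k+1}\ge|G|/2$. Thus $k+1$ is good. For large $C_2$ it lies in the first half of the window, a contradiction. ∎

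**Remark 3.3.** The bound on $\mu$ can always be met by performing a fixed number $j$ of sweeps per iteration. The map $T^j$ satisfies (3.4) with $jG$ and $J^j$ in place of $G$ and $J$, and it satisfies (3.5). The proof is unchanged.

## 4 Examples

We now compare the parameter choices on explicit problems. The comparisons are proved; no computations are used.

### 4.1 Quartic minimizers and matrix factorization

Suppose that $L$ is smooth and $L(z)-L^*\ge c\|z-z^*\|^4$ near $z^*$. Then the quartic Taylor form of $h$ is positive definite, and Euler's identity gives $\|\nabla h(a)\|\ge c\|a\|^3$. So $\theta=1/4$, and Theorem 3.2(i) applies.

For nonisolated minimizers, take $f=g=0$ and $Q(X,Y)=\frac12\|XY^\top-D\|_F^2$, with any inner dimension. With Euclidean kernels, the sweep is proximal alternating least squares. The exponents of this function are studied in [13]. We check directly that $\theta=1/4$ is valid at every exact factorization.

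Let $(\varsigma,u,v)$ be a leading singular triple of $XY^\top-D$, and let $t=\max\{\|X^\top u\|,\|Y^\top v\|\}$. Then $\|\nabla L\|\ge\varsigma t$. Locally, $\|Dv\|+\|D^\top u\|\le C(t+\varsigma)$. With the pseudoinverse $D^+$,
$$\varsigma=u^\top XY^\top v-u^\top DD^+Dv\le C(t+\varsigma)^2.$$
For small $\varsigma$ this gives $t\ge c\sqrt\varsigma$, and so $\|\nabla L\|\ge cL^{3/4}$. Hence, with $\sigma>0$ and the schedule of Corollary 3.1, convergence to any exact factorization is nearly linear. The Hessian rank need not be constant on the solution set, as $x^2y^2/2$ shows.

The square root in Theorem 3.2(i) cannot be removed.

**Proposition 4.1.** Let $f=g=0$, $Q=x^4/4+y^2/2$ and $\phi_i(t)=t^2/2$. Use (R1) with $\alpha>1$ and $\beta=\sigma=0$. There are initial points arbitrarily close to the origin for which $L(z_k)\ge ce^{-C\sqrt k}$ for all $k$.

*Proof.* Start from $(x,0)$ with $x>0$. Until the first rejection, the iterates $X_j(x)$ depend continuously on $x$ and satisfy
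$$X_j=x-\sum_{i=1}^j\frac{\alpha^{j-i+1}-1}{\alpha-1}X_i^3.$$
Put $A=\alpha/(\alpha-1)^2$ and $t=A\alpha^jx^2$. If $t\le1$, induction shows that $X_0>\dots>X_j>0$ and that the trials before $j$ are accepted. It also gives $x-X_i\le A\alpha^ix^3$. Substituting this bound, we find
$$X_j=x\big(1-t+O(j\alpha^{-j})\big).$$
The first coordinate of $u_j$ is then $x(1-\alpha t+O(j\alpha^{-j}))$.

Choose $t_0\in(\frac2{\alpha+1},1)$. Next choose $l\ge1$ with $\alpha^{-l/2}<\sqrt{t_0}(1-t_0)$, and $t_1\in(t_0,1)$ with $1-t_1<\alpha^{-l/2}\sqrt{t_0}$. Let $I_j=\{x>0:t_0\le A\alpha^jx^2\le t_1\}$. For large $j$ and $x\in I_j$, the first rejection occurs at $j$. By the intermediate value theorem, $X_j(I_j)\supset I_{j+l}$.

A rejection restarts the same recursion. By compactness, some $x\in I_j$ has its $i$th rejection in $I_{j+il}$ for every $i$. There are only $O(\sqrt k)$ rejections before time $k$, so $x_k\ge ce^{-C\sqrt k}$. ∎

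### 4.2 A curved ravine

For even $q\ge4$, let
$$f=g=0,\qquad Q(x,y)=x^q+\tfrac12(y-x^2)^2,\qquad\phi_i(t)=\tfrac{\theta_i}2t^2.\tag{4.1}$$
The origin is the only critical point. There $\theta=1/q$, $\dim K=1$ and $\mu=\theta_2/(1+\theta_2)$.

Fix a small $\bar\epsilon>0$, and let $\mathcal E_k$ be the supremum of $L(z_k)$ over initial points with $L(z_0)\le\bar\epsilon$. By monotonicity, all these sequences stay in a small neighbourhood of the origin. The estimates of Section 3 are uniform there, so the bounds of Theorems 3.2 and 3.3 hold for $\mathcal E_k$.

**Theorem 4.1.** Apply Algorithm 1 to (4.1). The following bounds hold for large $k$, however the parameters are selected within the stated ranges.

(i) Suppose that $|\alpha_j|+|\beta_j|\le s$ for all $j$. Then $\mathcal E_k\ge ck^{-q/(q-2)}$ if $s<1$, and $\mathcal E_k\ge ck^{-3q/(q-2)}$ if $s=1$.

(ii) Suppose that $q\ge6$ and $|\alpha_j|\le A$ for all $j$. Suppose also that, for each $j$, either $\beta_j=0$ or $0\le\beta_j\le\alpha_j$. Then $\mathcal E_k\ge ck^{-3q/(q-4)}$.

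*Proof.* Start at $z_0=(r,r^2)$. By (3.1), $\sum_jd_j^2\le r^q/\rho$. We choose $r$ so that $x_k\ge r/2$, which gives $\mathcal E_k\ge(r/2)^q$.

(i) We have $\|\delta_{j+1}\|\le s\max\{\|\delta_j\|,\|\delta_{j-1}\|\}+d_{j+1}$. By induction, $\|\delta_j\|\le\sum_{i\le j}s^{(j-i)/2}d_i$. The Cauchy–Schwarz inequality bounds $\|z_k-z_0\|$ by $Ck^{1/2}r^{q/2}$ if $s<1$, and by $Ck^{3/2}r^{q/2}$ if $s=1$. Take $r=ck^{-1/(q-2)}$ and $r=ck^{-3/(q-2)}$, respectively.

(ii) Let $b(z)=y-x^2$, and set $d_j=0$ for $j\le0$. The optimality condition for $y_j$ gives $|b(z_j)|\le Cd_j$, and hence $|b(\omega_j)|\le Cd_{j+1}$. At an accepted trial, the $y$-coordinates cancel in
$$\Gamma_j=b(z_j)+\alpha_j\big(b(z_j)-b(z_{j-1})\big)+\beta_j\big(b(z_{j-1})-b(z_{j-2})\big)-b(\omega_j).$$
Thus $|\Gamma_j|\le C(d_{j-2}+\dots+d_{j+1})$, and
$$\Gamma_j=(\hat x_j-x_j)^2+(\alpha_j-\beta_j)(x_j-x_{j-1})^2+\beta_j(x_j-x_{j-2})^2.$$
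If $0\le\beta_j\le\alpha_j$, then $\Gamma_j\ge(\hat x_j-x_j)^2$. If $\beta_j=0$, then $\Gamma_j=(\hat x_j-x_j)(\hat x_j-x_{j-1})$. In both cases,
$$\hat x_j\ge\min\{x_j,x_{j-1}\}-|\Gamma_j|^{1/2}.$$
At a rejected trial, $\hat x_j=x_j$. Following the running minimum of $x_j$ and using Hölder's inequality, we obtain
$$r-x_k\le C\sum_{j\le k}d_j^{1/2}\le Ck^{3/4}r^{q/4}.$$
Take $r=ck^{-3/(q-4)}$. ∎

For $q=4$, every parameter choice covered by [11], including their adaptive rule, has worst-case error at least $ck^{-2}$. Total inertia one still gives at least $ck^{-6}$. Every choice in (3.6) gives $O(e^{-c\sqrt k})$.

For $q=6$ and $\theta_2\le1/99$, every bounded one-step rule has worst-case error at least $ck^{-9}$. Theorem 3.2(iii) attains this bound up to logarithms. The bounded two-step rule (R2) gives $O(e^{-c\sqrt k})$.

## 5 Conclusion

For the safeguarded inertial alternating method, raising the total inertia above one changes the convergence rate at degenerate minimizers. The rate becomes nearly linear whenever the KŁ exponent is at least $1/4$, and a fixed schedule achieves this without knowledge of the Hessian or the optimal value. At strict minimizers of corank one, a negative second inertial parameter extends this range to $1/6$, which bounded one-step inertia cannot do.

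The rates are asymptotic and their constants depend on the problem. They do not cover strict saddle limits or curved active constraints. We do not know whether the exponent $1/(1-4\theta)$ is optimal when the corank exceeds one.
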